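# Crossing Rays: A Short Proof of the Minimum Action for Shared Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating the prompts of a frozen attention head moves the features of all images at once. Zheng et al. (2026) computed the least transport action of such a motion in an exactly solvable model. Their proof builds a chart on the attainable cone, shows that competing paths are regular in that chart, and treats sign changes and long arcs separately. We give a shorter proof from one observation: **each ray of the positive branch is a hyperplane section of the whole attainable family**. Every path between positive endpoints must therefore meet the intermediate rays in order, and the triangle inequality in the plane bounds its length. This one estimate covers short arcs, long arcs, zero crossings, and excursions to negative outputs. We recover the **exact minimum action for all endpoints**, the optimal prompts, and the **threshold at three normalizers**. *The lower bound looks at a competing path at finitely many times and never differentiates its parameters.*

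## 1 Introduction

Visual prompt tuning adapts a frozen transformer through a few tokens that all images share (Jia et al., 2022). The feature distributions these tokens can produce form a small family, and a change of prompts traces a path inside it. For a scalar head with zero content values, Zheng et al. (2026, Theorem 4.3) showed that the least action of such a path obeys a law of cosines. Their optimal path is easy to write down. Most of the proof goes into excluding every other path, so we ask: *how much must one know about a competing path to bound its action?*

The existing proof recovers the parameters of a competitor at every time. It inverts the parametrization of the positive branch, transfers absolute continuity to the parameters, and applies a chain rule. The chart fails at the apex, so paths that leave the branch need a second argument. Endpoints at angular distance $\pi$ or more need a third.

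We use only the points where the competitor meets finitely many rays. An explicit linear functional vanishes on a given ray and nowhere else in the family, so the intermediate value theorem supplies these points. We then place them in the plane at their original distances from the origin, without lengthening any step. The apex needs no special care, because it belongs to every ray.

The paper has three parts. ❶ We show that **one linear functional isolates each ray** (Proposition 4.1). ❷ We derive the **global minimum action**, with one lower bound for all same-sign endpoints and all competitors (Theorem 4.2). ❸ We obtain the **normalization threshold** by testing whether a segment is attainable (Corollary 4.3). The formulas and optimal paths are those of Zheng et al.; our contribution is the proof. It uses none of their lemmas and no theorem about metric cones.

## 2 Related Work

**Prompt tuning and attainable paths.** Petrov et al. (2024) split an attention output into content and prefix contributions. Zheng et al. (2026) build the model below on that decomposition, and theirs is the only earlier proof of the minimum-action theorem that we know. We keep their token lift and their construction of the minimizer. Two of our other steps also start from their paper. Our functional comes from clearing denominators in the coordinate ratio of their inverse chart. The root count in our threshold proof is the one they use for midpoint separation in their Proposition B.1.

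**Cones and unfolding.** The law of cosines with the angle capped at $\pi$ is the standard metric on a Euclidean cone, and laying triangles flat is the classical way to study it (Bridson & Haefliger, 1999, Chapter I.5; Burago et al., 2001, Section 3.6). The scaling identity (5) appears for Wasserstein spaces in Takatsu & Yokota (2012, Lemma 3.2) and for general cones in Laschos & Mielke (2019, Lemma 2.1). We borrow both devices. Applying the general theory would still require identifying lengths in the attainable family with lengths in an abstract cone over an interval. The hyperplane sections let us omit that identification.

## 3 Preliminaries

### 3.1 The attainable family

Fix content normalizers $Z_1\ge\dots\ge Z_N>0$, and let $d_Z$ be the number of distinct values among them. In the head of Zheng et al., the query is one, and the two coordinates of a token are its key and value. The content tokens of sample $i$ have total unnormalized attention weight $Z_i$ and zero weighted value. Prompts $p_1,\dots,p_m\in\mathbb R^2$ contribute the aggregates $\kappa=\sum_j e^{p_j^{(1)}}$ and $w=\sum_j e^{p_j^{(1)}}p_j^{(2)}$. The output law and the attainable family are

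$$
\mu_{\kappa,w}=\frac1N\sum_{i=1}^N\delta_{w/(Z_i+\kappa)},\qquad
\mathcal M=\{\mu_{\kappa,w}:\kappa>0,\ w\in\mathbb R\}.\tag{1}
$$

For any $m\ge1$, the tokens

$$
p_1=\dots=p_m=\bigl(\log(\kappa/m),\,w/\kappa\bigr)\tag{2}
$$

have aggregates $(\kappa,w)$. Thus $\mathcal M$ does not depend on $m$, and smooth aggregate paths give smooth prompt paths.

### 3.2 Paths and action

Fix endpoints $\mu_b=\mu_{\kappa_b,w_b}$ for $b\in\{0,1\}$. A path $(\mu_t)_{t\in[0,1]}$ between them is *admissible* if it stays in $\mathcal M$ and is absolutely continuous in the quadratic Wasserstein distance $W_2$, with square-integrable metric speed. Its action is $\mathcal E=\int_0^1|\dot\mu_t|_{W_2}^2\,dt$. Let $\mathcal E_*$ be the infimum over admissible paths, and put $D=W_2(\mu_0,\mu_1)$ and $\mathcal G=\mathcal E_*-D^2$.

Give $\mathbb R^N$ the inner product $\langle x,x'\rangle=N^{-1}\sum_i x_ix_i'$ and its norm $\|\cdot\|$. Let $Q\mu$ list the $N$ atoms of $\mu$ in nondecreasing order. The classical sorted matching, proved in Appendix A.1, gives

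$$
W_2(\mu,\nu)=\|Q\mu-Q\nu\|.\tag{3}
$$

An admissible path is therefore an absolutely continuous path $x$ in $\mathcal K=Q(\mathcal M)$ from $q_0=Q\mu_0$ to $q_1=Q\mu_1$, with $\dot x\in L^2$. This accounts for every change in atom matching. By Cauchy–Schwarz,

$$
\mathcal E[x]=\int_0^1\|\dot x\|^2dt\ \ge\ \operatorname{Len}[x]^2,
\qquad \operatorname{Len}[x]=\int_0^1\|\dot x\|\,dt.\tag{4}
$$

### 3.3 Rays and angles

Set $u_\kappa=((Z_i+\kappa)^{-1})_{i=1}^N$ and $v_\kappa=u_\kappa/\|u_\kappa\|$. The closed ray $L_\kappa=\{rv_\kappa:r\ge0\}$ includes the origin, also called the apex. If $\operatorname{rev}$ reverses coordinates, then $Q\mu_{\kappa,w}$ equals $wu_\kappa$ for $w\ge0$ and $w\operatorname{rev}(u_\kappa)$ for $w<0$. So $\mathcal K$ consists of the rays $L_\kappa$ and a negative branch. It is invariant under nonnegative scaling and under the isometry $x\mapsto-\operatorname{rev}(x)$, which changes the sign of $w$.

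With primes denoting derivatives in the ray parameter, define

$$
R_b=\|q_b\|,\qquad
\theta(\kappa)=\int_{\kappa_0}^{\kappa}\|v_s'\|\,ds,\qquad
\Delta=|\theta(\kappa_1)|,\qquad
\alpha=\arccos\langle v_{\kappa_0},v_{\kappa_1}\rangle.
$$

In the plane, write $e(\phi)=(\cos\phi,\sin\phi)$ and use $|\cdot|$ for the Euclidean norm. For unit vectors $a,\tilde a$ in any inner product space and $r,\tilde r\ge0$, expanding both sides gives

$$
\|ra-\tilde r\tilde a\|^2=(r-\tilde r)^2+r\tilde r\,\|a-\tilde a\|^2.\tag{5}
$$

## 4 Method: Minimum Action from Ray Crossings

We first isolate the rays, then state the minimum and the threshold, and finally describe the optimal prompts.

### 4.1 Each ray is a hyperplane section

On $L_s$, the product $(Z_i+s)x_i$ is the same for all $i$. Comparing its first and last values is enough to recognize this ray within $\mathcal K$. Put

$$
\ell_s(x)=(Z_1+s)x_1-(Z_N+s)x_N.
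$$

**Proposition 4.1 (Ray crossing).** *Let $d_Z\ge2$ and $s>0$. Then $\mathcal K\cap\ker\ell_s=L_s$. If $0<\kappa\le s\le\tilde\kappa$, every continuous path in $\mathcal K$ from $L_\kappa$ to $L_{\tilde\kappa}$ meets $L_s$.*

The functional is negative on earlier rays, positive on later ones, and negative on the whole negative branch. Leaving the positive branch therefore does not help a path avoid $L_s$. The proof is in Appendix A.2.

### 4.2 The global minimum and the threshold

Define the effective angle

$$
\Theta=\begin{cases}\min\{\Delta,\pi\},&w_0w_1>0,\\ \pi,&w_0w_1\le0.\end{cases}
$$

**Theorem 4.2 (Minimum action for all endpoints).** *Let $d_Z\ge2$. The infimum $\mathcal E_*$ is attained, and*

$$
\mathcal E_*=R_0^2+R_1^2-2R_0R_1\cos\Theta.\tag{6}
$$

*If $w_0w_1>0$, then*

$$
D^2=R_0^2+R_1^2-2R_0R_1\cos\alpha,\qquad
\mathcal G=2R_0R_1(\cos\alpha-\cos\Theta).\tag{7}
$$

*If $w_0w_1\le0$, then (7) holds with $\cos\alpha$ replaced by $-\langle v_{\kappa_0},\operatorname{rev}(v_{\kappa_1})\rangle$. When $\Theta<\pi$, smooth prompts attain the minimum for every $m\ge1$.*

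The case $w_0,w_1>0$ and $\Delta<\pi$ is Theorem 4.3 of Zheng et al., and the remaining cases give their global formula. Each finite set of rays yields a lower bound, and refining the set yields (6). Appendix A.3 gives the full argument.

Once a minimizer exists, the gap vanishes exactly when the segment from $q_0$ to $q_1$ lies in $\mathcal K$.

**Corollary 4.3 (Threshold at three normalizers).** *Let $w_0,w_1>0$. For every prompt count, $\mathcal G>0$ if and only if $d_Z\ge3$ and $\kappa_0\ne\kappa_1$.*

An attainable segment would meet an intermediate ray, making three of the vectors $u_\kappa$ linearly dependent. Three distinct normalizers forbid this (Appendix A.4).

### 4.3 Optimal prompts

Suppose $w_0,w_1>0$, $\kappa_0\le\kappa_1$, and $\Delta<\pi$. Write the planar chord in polar form,

$$
y(t)=(1-t)R_0e(0)+tR_1e(\Delta)=r(t)\,e(\phi(t)),\qquad 0\le\phi(t)\le\Delta.\tag{8}
$$

The optimal prompts are given by (2) with

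$$
\kappa_t=\theta^{-1}(\phi(t)),\qquad w_t=r(t)/\|u_{\kappa_t}\|.\tag{9}
$$

When $\Theta=\pi$, the optimal law passes through the apex, and continuous prompts may be unable to follow it. Appendix B recovers the classification of Zheng et al. for this case. The main proof does not use it.

## 5 Analysis of the Proof

**One estimate replaces three arguments.** Table 1 compares the two proofs. The saving is in the lower bound and the threshold; attainment is proved the same way.

*Table 1: What each proof requires.*

| Step | Zheng et al. (2026) | This paper |
|---|---|---|
| Positive competitors | Inverse chart, regularity of the parameters, almost-everywhere chain rule | Intermediate value theorem and a planar polygon |
| Competitors leaving the positive branch | Separate estimate at the apex | The same polygon |
| Endpoints with $\Delta\ge\pi$ | Separate first-hitting argument | The same polygon |
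| $d_Z\ge3$ | Independence of $u,u',u''$, equality case for spherical length, separate long-arc case | A quadratic with three roots |
| $d_Z=2$ | Explicit polar angle in group coordinates | A zero of $s\mapsto\ell_s(x)$ |
| Attainment | Lifted chord or two radial legs | The same paths |

**The lower bound needs only continuity.** It bounds a polygon inscribed in the competitor. It therefore applies to every continuous path in $\mathcal K$, with length defined as the supremum over inscribed polygons. Each finite set of rays also gives a valid bound, (11) below, that involves no quadrature.

## 6 Conclusion

The minimum action of shared prompts follows from the fact that each positive ray is cut out by a hyperplane. This fact forces the crossings used in the lower bound and reduces the threshold to a root count. We have not revisited the stability theorem, architectural extensions, or experiments of Zheng et al.

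**AI use statement.** An AI model produced the arguments and the text. The proofs have not been machine-checked.

---

# Technical Appendices

## A Proofs of the minimum action and the threshold

### A.1 Sorted matching

**Proof of (3).** This is the classical Hoeffding–Fréchet argument. Let $a=Q\mu$ and $\tilde a=Q\nu$. After breaking ties at random, any coupling is the law of $(a_I,\tilde a_J)$ with $I$ and $J$ each uniform on $\{1,\dots,N\}$. Expand $a_I=a_1+\sum_{k<N}(a_{k+1}-a_k)\mathbf 1_{\{I>k\}}$, and likewise $\tilde a_J$. Up to terms fixed by the marginals, $\mathbb E[a_I\tilde a_J]$ is a nonnegative combination of the probabilities $\mathbb P(I>k,J>l)$. Each is at most $\min\{\mathbb P(I>k),\mathbb P(J>l)\}$, with equality when $I=J$. Hence $I=J$ minimizes $\mathbb E(a_I-\tilde a_J)^2$. ∎

### A.2 Ray crossing

**Proof of Proposition 4.1.** Substitution gives

$$
\ell_s(u_\kappa)=(\kappa-s)\left(\frac1{Z_N+\kappa}-\frac1{Z_1+\kappa}\right),\tag{10}
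$$

and the second factor is positive because $Z_1>Z_N$. On the negative branch we have $x_1\le x_N<0$, so $\ell_s(x)\le(Z_1-Z_N)x_N<0$. Hence $\mathcal K\cap\ker\ell_s=L_s$. By (10), $\ell_s\le0$ on $L_\kappa$ and $\ell_s\ge0$ on $L_{\tilde\kappa}$ when $\kappa\le s\le\tilde\kappa$. The intermediate value theorem gives the crossing. ∎

### A.3 The minimum action

**Proof of Theorem 4.2.** The formulas for $D^2$ follow by expanding $\|q_0-q_1\|^2$, and those for $\mathcal G$ follow from (6) by subtraction. It remains to prove (6) and attainment. When $w_0w_1>0$, reflection and time reversal let us assume $w_0,w_1>0$ and $\kappa_0\le\kappa_1$.

**Lower bound.** Let $x$ be admissible, and first suppose $w_0w_1>0$. Take a partition $\kappa_0=s_0\le\dots\le s_n=\kappa_1$, and set $t_0=0$ and $t_n=1$. For $k=1,\dots,n-1$ in turn, Proposition 4.1 applied to $x$ on $[t_{k-1},1]$ gives $t_k\in[t_{k-1},1]$ with $x(t_k)\in L_{s_k}$. Thus $x(t_k)=r_kv_{s_k}$ with $r_k\ge0$ for all $k$, where $r_0=R_0$ and $r_n=R_1$. Define

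$$
d_k=\|v_{s_k}-v_{s_{k-1}}\|,\qquad
\phi_k=\min\{\pi,\,d_1+\dots+d_k\},\qquad
y_k=r_ke(\phi_k),
$$

with $\phi_0=0$. We have $|e(\phi_k)-e(\phi_{k-1})|\le\phi_k-\phi_{k-1}\le d_k$. Applying (5) in the plane and in $\mathbb R^N$ therefore gives $|y_k-y_{k-1}|\le\|x(t_k)-x(t_{k-1})\|$. Summing,

$$
\operatorname{Len}[x]\ \ge\ \sum_{k=1}^n|y_k-y_{k-1}|\ \ge\ |y_n-y_0|\ =\ |R_0e(0)-R_1e(\phi_n)|.\tag{11}
$$

As the mesh tends to zero, $\sum_kd_k$ tends to the length $\Delta$ of the smooth curve $v$ on $[\kappa_0,\kappa_1]$. Hence $\phi_n\to\Theta$, and

$$
\operatorname{Len}[x]\ \ge\ |R_0e(0)-R_1e(\Theta)|.\tag{12}
$$

If $w_0w_1\le0$, the first coordinate of $x$ vanishes at some time. The only such point of $\mathcal K$ is the origin, so $\operatorname{Len}[x]\ge R_0+R_1$, which is again (12). Squaring (12) and using (4) proves the lower bound in (6).

**Attainment.** If $\Theta=\pi$, follow the segments from $q_0$ to $0$ and from $0$ to $q_1$ at constant speed $R_0+R_1$. Both lie in $\mathcal K$, and the action is $(R_0+R_1)^2$.

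If $\Theta<\pi$, then $\Theta=\Delta$. The chord (8) avoids the origin and stays in the sector of angles $[0,\Delta]$, so $r$ and $\phi$ are smooth. Differentiating (10) at $\kappa=s$ gives $\ell_s(u_s')>0=\ell_s(u_s)$. Thus $u_s'$ is not parallel to $u_s$, so $v_s'\ne0$ and $\theta$ has a smooth inverse. The aggregates (9) are therefore smooth, and their path $x(t)=r(t)v_{\kappa_t}$ runs from $q_0$ to $q_1$. Since $\|v_\kappa\|=1$ implies $\langle v_\kappa,v_\kappa'\rangle=0$,

$$
\|\dot x\|^2=\dot r^2+r^2\dot\phi^2=|\dot y|^2=|R_0e(0)-R_1e(\Delta)|^2.
$$

This path attains (6), and (2) realizes it with smooth prompts for every $m\ge1$. ∎

### A.4 The threshold

**Proof of Corollary 4.3.** Every admissible path satisfies

$$
\mathcal E[x]-D^2=\int_0^1\|\dot x-(q_1-q_0)\|^2dt.
$$

So $\mathcal G=0$ if the segment $[q_0,q_1]$ lies in $\mathcal K$. For $d_Z\ge2$ the converse also holds, because the minimum is attained. If $d_Z=1$ or $\kappa_0=\kappa_1$, the segment lies on one ray. We may now assume $d_Z\ge2$ and $\kappa_0<\kappa_1$.

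Suppose $d_Z=2$, and let $x$ be a point of the segment. By (10), $\ell_{\kappa_0}(x)\ge0\ge\ell_{\kappa_1}(x)$, so $\ell_s(x)=0$ for some $s\in[\kappa_0,\kappa_1]$. Every pair $(Z_i,x_i)$ equals $(Z_1,x_1)$ or $(Z_N,x_N)$. Hence $(Z_i+s)x_i$ is a positive constant, and $x\in L_s\subset\mathcal K$.

Suppose $d_Z\ge3$ and the segment lies in $\mathcal K$. Fix $s\in(\kappa_0,\kappa_1)$. By Proposition 4.1 the segment meets $L_s$, so $\lambda_0u_{\kappa_0}+\lambda_1u_{\kappa_1}=\lambda u_s$ with $(\lambda_0,\lambda_1)\ne(0,0)$. The polynomial

$$
\lambda_0(z+s)(z+\kappa_1)+\lambda_1(z+s)(z+\kappa_0)-\lambda(z+\kappa_0)(z+\kappa_1)
$$

has degree at most two and vanishes at every $Z_i$, so it is zero. Setting $z=-\kappa_0$ gives $\lambda_0=0$, and setting $z=-\kappa_1$ gives $\lambda_1=0$. This is a contradiction, so $\mathcal G>0$. ∎

## B Prompt paths through the apex

The following statement is the part of Proposition A.1 of Zheng et al. that concerns prompts. Aggregate paths here start at $(\kappa_0,w_0)$ and end at $(\kappa_1,w_1)$.

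**Proposition B.1 (Prompts at the apex).** *Let $d_Z\ge2$ and $\Theta=\pi$. Smooth aggregate paths have action arbitrarily close to $\mathcal E_*$. One of them attains $\mathcal E_*$ if $\kappa_0=\kappa_1$ or $w_0=w_1=0$. Otherwise no continuous aggregate path attains it.*

**Proof of Proposition B.1.** Put $S=R_0+R_1$, so that $\mathcal E_*=S^2$. If $\kappa_0=\kappa_1$, then $w_0w_1\le0$. In that case, and when $w_0=w_1=0$, linear interpolation of the aggregates has speed $S$. Assume from now on that $\kappa_0\ne\kappa_1$ and $S>0$.

Given $\varepsilon>0$, choose two smooth nonnegative bumps in $[0,1]$ with integrals $R_0$ and $R_1$ and heights at most $S+\varepsilon$. Place them in that order with a gap between their supports. Use them as speeds along the segments from $q_0$ to $0$ and from $0$ to $q_1$. During the gap, keep $w=0$ and move $\kappa$ smoothly from $\kappa_0$ to $\kappa_1$. This gives a smooth aggregate path with action at most $S(S+\varepsilon)$.

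Next, every minimizer $x$ visits the origin. Appendix A.3 shows this when $w_0w_1\le0$. Otherwise we may assume $w_0,w_1>0$ and $\kappa_0<\kappa_1$, with $\Delta\ge\pi$. Choose $s$ with $\theta(s)=\pi/2$, and a time at which $x$ equals some $rv_s$ with $r\ge0$. If $r>0$, applying (12) before and after that time gives

$$
\operatorname{Len}[x]\ge\sqrt{R_0^2+r^2}+\sqrt{R_1^2+r^2}>S,
$$

which contradicts minimality.

Let $x(\tau)=0$. Equality in (4) and in the triangle inequality forces $x$ to follow the two radial segments at constant speed. By (10) and reflection, a nonzero point of $\mathcal K$ determines $\kappa$. Any aggregate path realizing $x$ thus has $\kappa_t=\kappa_0$ for $t<\tau$ and $\kappa_t=\kappa_1$ for $t>\tau$. Together with the prescribed values at $t=0$ and $t=1$, this makes $\kappa_t$ discontinuous at $\tau$. ∎
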